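# The Exponential Price of the Forward–Backward Lock

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation, like the higher-order methods built on it, evaluates the layers of a network only along forward passes. Pehle and Slotine removed this lock by letting states and costates relax as scattered waves. We prove that removing the lock can save an exponential amount of work.

Consider steering a residual network of depth $N$ and width $n\ge2$ to a target. The residual branches have two derivatives bounded by $\varepsilon$, and $T=\varepsilon N$. The loss has a single stationary point. Nevertheless, the best locked algorithm needs $\exp\Theta\big(\sqrt{T\min\{n,T\}}\big)$ passes in the worst case, even if it sees every activation and every derivative along them. For wide networks the bound survives feedback controls at every layer, up to a sharp threshold on their size.

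Wave scattering with geometrically tapered impedances solves every instance in $O(N)$ local ticks, the duration of a constant number of passes. This follows from a global convergence theorem for nonlinear wave scattering that allows changing widths and concurrent training of all layers.

## 1 Introduction

Training a deep network and solving an optimal control problem lead to the same two-point boundary value problem. The usual solver is *locked*: it runs the state forward, runs the costate backward along that trajectory, updates, and repeats. Gradient descent, Newton's method and natural gradient differ in what they compute from a pass. All of them learn about a layer only at states that the preceding layers have produced.

Pehle and Slotine [1] proposed a physical alternative. Each layer is a scattering junction, and neighboring junctions exchange waves at finite speed. While the waves are in transit, the activations need not form a trajectory. The benefits they identify are parallelism, locality and tolerance of delays. Their energy argument needs convexity, and they leave stability at nonlinear and width-changing junctions open.

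It is natural to ask whether unlocking only rearranges the work of backpropagation or can also reduce it. Keeping all $N$ layers busy gains at most a factor of $N$. When problems are classified by the smoothness of the end-to-end loss, locked methods are already minimax optimal [2]. Long trajectories do make the loss ill conditioned [3], but this alone is not an obstruction, since Newton's method solves any invertible linear network in one step.

We classify problems by the smoothness of the individual layers and obtain three results.

1. **The cost of the lock.** We determine the number of passes needed by the best locked algorithm at every depth and every width $n\ge2$, up to a constant in the exponent (Theorem 2.1). It is exponential for wide networks and superpolynomial already in the plane.
2. **Partial unlocking.** We determine how densely a trajectory must be cut to recover polynomial cost (Corollary 2.2). We also find the exact size of state residual at which the exponential bound disappears (Theorem 2.3).
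3. **Global convergence of waves.** With tapered scalar impedances and a red–black schedule, the junctions of [1] reach zero loss from every initial condition on all networks with uniformly surjective layer Jacobians (Theorem 3.1). The time is linear in depth.

The advantage of an unlocked medium is therefore informational. It evaluates layers at states that a forward pass can reach only after a very long search.

## 2 The Lock as an Information Constraint

### 2.1 Passes and locked algorithms

Vector norms are Euclidean, derivatives carry operator norms, and $B$ is the closed unit ball. The letters $c,C$ denote positive absolute constants whose values may change.

For $0<\varepsilon\le\frac12$, let $\mathcal R(n,N,\varepsilon)$ be the class of networks

$$
x_{k+1}=f_k(x_k)=x_k+g_k(x_k),\qquad k=0,\dots,N-1,
$$

where each $g_k:\mathbb R^n\to\mathbb R^n$ is smooth, vanishes outside $B$, and satisfies $\|Dg_k\|\le\varepsilon$ and $\|D^2g_k\|\le\varepsilon$. The quantity $T=\varepsilon N$ is the horizon of the corresponding differential equation. The end-to-end map $F=f_{N-1}\circ\dots\circ f_0$ is a diffeomorphism preserving $B$.

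Given $y\in B$, we consider

$$
\min_{x_0}\ \tfrac12\|F(x_0)-y\|^2 . \tag{1}
$$

This is the shooting problem of control theory, or the training of an input bias through a deep stack. Its only stationary point is $F^{-1}(y)$.

In a **pass**, an algorithm chooses $x_0$. It receives $x_1,\dots,x_N$ and the derivatives of every order of each $f_k$ at $x_k$. These data determine every backward sweep along the trajectory, including Hessian and Riccati sweeps.

A **locked algorithm** accesses the network only through passes. It may be adaptive and randomized, with unlimited memory and computation. It *succeeds* when one of its passes has $\|x_N-y\|\le1/20$. Let $Q(n,N,\varepsilon)$ be the least number of passes with which some locked algorithm succeeds with probability at least $\frac12$ on every instance.

### 2.2 The cost of the lock

**Theorem 2.1 (Complexity of locked algorithms).** *There are absolute constants $c,C,T_0$ such that, for all $n\ge2$ and $T=\varepsilon N\ge T_0$,*

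$$
\boxed{\ \exp\!\Big(c\sqrt{T\min\{n,T\}}\Big)\ \le\ Q(n,N,\varepsilon)\ \le\ \exp\!\Big(C\sqrt{T\min\{n,T\}}\Big).\ }
$$

*The upper bound is attained by a deterministic algorithm that uses only values and first derivatives. It reaches any tolerance $\eta\le1/20$ at the cost of a further factor $O(\log(1/\eta))$.*

The lower bound is proved in Appendix A and the upper bound in Appendix B. The cost is $e^{\Theta(\sqrt T)}$ at any fixed width $n\ge2$, and $e^{\Theta(T)}$ once $n\ge T$. The condition $n\ge2$ is necessary: on the line $F$ is monotone, and bisection takes $O(T)$ passes.

### 2.3 Partial unlocking: cuts versus small residuals

There are two standard ways to loosen the lock without removing it.

**Cutting the trajectory.** Multiple shooting divides the layers into fixed segments and lets a pass restart from an arbitrary state at each cut. The goal is still an $x_0$ with $\|F(x_0)-y\|\le1/20$.

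**Corollary 2.2 (Spacing of shooting nodes).** *Let $n\ge2$, let the longest segment have horizon $T'\ge T_0$, and put $E=\sqrt{T'\min\{n,T'\}}$. The optimal number of passes lies between $e^{cE}-1$ and $CN^2e^{CE}$. At fixed width it is polynomial in $N$ if and only if $T'=O(\log^2N)$. For $n\ge T$ it is polynomial if and only if $T'=O(\log N)$.*

*Proof.* For the lower bound, place a hard instance on the longest segment and identity layers elsewhere. One extra pass tests the output. For the upper bound, invert the segments from last to first, each to tolerance $e^{-T}/(20N)$. There are at most $N$ errors, and each is amplified by at most $e^T$. ∎

**Allowing small residuals.** In a **soft pass** of size $\delta$,

$$
x_{k+1}=f_k(x_k)+u_k,\qquad \|u_k\|\le\delta .
$$

The algorithm sees $f_k$ on the whole ball of radius $1/2000$ about $x_k$ before it chooses $u_k$. It succeeds if some soft pass ends within $1/20$ of $y$.

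The $u_k$ can represent bounded feedback controls, bounded trainable biases in every layer, or the prediction errors of a relaxation method that stays close to a trajectory.

**Theorem 2.3 (Sharp residual threshold).** *There are absolute constants $c_0,c,C$ with the following property. Put $A=c_0\varepsilon$, restrict $\mathcal R(n,N,\varepsilon)$ to networks with $\sup_{k,x}\|g_k(x)\|\le A$, and allow soft passes of size $\beta A$.*

1. *If $0\le\beta<1$ and $n\ge T+\log_2N+C$, then succeeding with probability $\frac12$ on every instance requires at least $2^{\lfloor c(1-\beta)T\rfloor}$ soft passes.*
2. *If $\beta\ge1$, then $O(N^2)$ soft passes suffice at every width.*

The proof is in Appendix C. An algorithm that may overrule any fixed fraction of each residual branch, short of all of it, is still exponentially slow.

## 3 The Unlocked Setting: Tapered Impedances and Global Convergence

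### 3.1 Junctions and schedule

We now allow parameters in every layer and varying widths:

$$
x_{k+1}=f_k(x_k;\theta_k)\in\mathbb R^{n_{k+1}},\qquad x_0=x_{\rm in},\qquad \text{loss }\tfrac12\|x_N-y\|^2 .
$$

A state may stack a whole batch. Write $F(\theta)$ for the output. We assume that each $f_k$ is $C^1$, is $L$-Lipschitz in $x$ with $L\ge1$, and is uniformly surjective:

$$
\|D_xf_k^\top v\|^2+\|D_\theta f_k^\top v\|^2\ge\sigma^2\|v\|^2\qquad\text{for all }x,\theta,v, \tag{2}
$$

for some $\sigma>0$. For $k=0$ the input is clamped and the first term is omitted.

Condition (2) holds for residual layers whose branches are $\frac12$-Lipschitz in $x$ for all $\theta$, including branches with saturating activations. It also holds for fixed width-reducing linear maps of full rank, and for a trainable linear first layer acting on linearly independent examples. Problem (1) is the special case in which the free input is the parameter $\theta_0$, with $\sigma=\frac12$ and $L=\frac32$.

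Fix $\gamma\ge\max\{1,100/\sigma\}$ and choose the metrics $G_k=\gamma^{-2(N-k)}I$. In units of the state, the forward and backward waves of [1] are

$$
p_k=x_k+G_k^{-1}\lambda_k,\qquad q_k=x_k-G_k^{-1}\lambda_k .
$$

The loss port $\lambda_N=x_N-y$ becomes $q_N=y$.

Junction $k$ receives $(p_k,q_{k+1})$. If its input state is $\xi$ and its output state is $\zeta$, it emits $2\xi-p_k$ backward and $2\zeta-q_{k+1}$ forward. We give its parameter port the resistance $\gamma^{-2(N-k)}$ and advance it by one implicit step, from $\theta_k$ to $\theta'$. The state, adjoint and port equations then read

$$
\zeta=f_k(\xi;\theta'),\qquad (p_k-\xi,\ \theta_k-\theta')=\gamma^2\,Df_k(\xi;\theta')^\top(\zeta-q_{k+1}). \tag{3}
$$

These are the stationarity conditions of the local problem

$$
\min_{\xi,\theta'}\ \|\xi-p_k\|^2+\|\theta'-\theta_k\|^2+\gamma^2\|f_k(\xi;\theta')-q_{k+1}\|^2, \tag{4}
$$

which has a minimizer because its objective is coercive. For $k=0$ we fix $\xi=p_0=q_0=x_{\rm in}$ and vary only $\theta'$.

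**Algorithm 1 (Tapered wave scattering).** Set $q_N=y$, and initialize the interior waves and the parameters arbitrarily. At tick $\tau=0,1,2,\dots$, all junctions with $k\equiv\tau\pmod 2$ do the following in parallel.

1. **Scatter.** Take any minimizer $(\xi_k,\theta_k')$ of (4), and put $\zeta_k=f_k(\xi_k;\theta_k')$.
2. **Write forward.** Set $p_{k+1}\leftarrow2\zeta_k-q_{k+1}$.
3. **Write backward.** If $k\ge1$, set $q_k\leftarrow\frac12q_k+\frac12(2\xi_k-p_k)$.
4. **Update the parameter.** Set $\theta_k\leftarrow\theta_k'$.

The junction is that of [1]. The algorithm differs from theirs in three choices: the schedule is red–black, only the backward write is relaxed, and the parameter port moves implicitly at every firing.

### 3.2 Global convergence

Let $\Delta$ be the largest of the initial mismatches $\|p_k-q_k\|$ and $\|f_k(p_k;\theta_k)-q_{k+1}\|$ over $0\le k<N$.

**Theorem 3.1 (Global convergence in linear time).** *Under the assumptions of Section 3.1, Algorithm 1 converges from every initial condition to a solution of the discrete maximum principle with zero loss. After tick $\tau\ge2$, the current parameters satisfy*

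$$
\|F(\theta)-y\|\le100\,\gamma^3N\,(8\gamma L)^N\,2^{-\tau/3}\,\Delta .
$$

*In particular, $O\big(N\log(2\gamma L)+\log(2+\Delta/\eta)\big)$ ticks give error at most $\eta$, independently of the widths.*

*For problem (1), take $\gamma=200$. The same conclusions hold when step 1 is replaced by an explicit rule that uses 16 evaluations of $g_k$.*

The proof is in Appendix D. It needs neither convexity nor a curvature bound. The linear dependence on $N$ is optimal for nearest-neighbor algorithms, because $y$ must travel to layer $0$.

**Corollary 3.2 (Separation).** *Started from zero, Algorithm 1 solves every instance of (1) to tolerance $1/20$ in $O(N)$ ticks and $O(N^2)$ layer evaluations. For fixed $\varepsilon$, every locked algorithm needs $e^{\Omega(N)}$ passes in the worst case at width $N$, and $e^{\Omega(\sqrt N)}$ passes at width two.*

*Proof.* Zero initial data give $\Delta\le\frac32$. Apply Theorems 2.1 and 3.1. ∎

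## 4 Physical interpretation

**Why the lock is expensive.** To deliver a chosen state at depth $k+1$, an algorithm must inspect layer $k$ near that state and then deliver the preimage it has found. In a wave medium both steps are local. Under the lock, each step is a steering problem of depth $k$, so the work can double from one group of layers to the next. The hard networks enforce this doubling. They behave like a $K$-bit counter that advances at most once per pass.

**Why a square root appears.** The counter has $2^K$ positions, and each needs an address of order $K$ bits so that it cannot be guessed. A flow with bounded derivatives in dimension $n$ can magnify about $n$ bits per unit time. One stage therefore takes time of order $1+K/n$, and $K$ stages take $T\asymp K+K^2/n$. The upper bound shows that this accounting cannot be improved.

**Why the taper works.** The impedance profile is that of an exponential horn, steep enough that every junction is strongly mismatched. A correction passes toward the input, while the disturbance it returns toward the output is small. The round-trip gain between neighbors is then less than one, whatever the curvature of the layers. Stability here comes from controlled mismatch and does not require matched Riccati impedances.

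## 5 Related Work

**Limits of unlocking.** Colin, Dos Santos and Scaman [2] showed that sequential forward–backward methods are minimax optimal for smooth pipeline-parallel optimization. Their rates are stated in terms of end-to-end smoothness, which can be exponential in $T$ in our class, so the two results are consistent. Prada, Matsumoto and Mali [4] prove light-cone bounds on the latency of local credit assignment. Zhang, Tang and Koyejo [5] study when synthetic gradients improve on the sample efficiency of backpropagation. Our separation concerns total work on a noiseless problem.

**Single and multiple shooting.** Multiple shooting goes back to Morrison, Riley and Zancanaro [6] and, in optimal control, to Bock and Plitt [7]. Ribeiro et al. [3] explain its advantage by bounding the Lipschitz and smoothness constants of the loss exponentially in the segment length. Such bounds leave open whether a better single-shooting algorithm could close the gap. To our knowledge, Theorem 2.1 is the first superpolynomial lower bound against all such algorithms on a smooth class that multiple shooting solves in polynomial time.

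**Compositions with exposed intermediate values.** The closest lower bound is cryptographic. Dodis and Puniya [8] studied Feistel networks whose round values are public. They gave a recursive inversion attack and a lower bound, both exponential in the number of rounds. The doubling described in Section 4 is the same phenomenon.

Their round functions act on bit strings. Our layers are smooth and near the identity, so an algorithm can exploit derivatives and continuity. Indeed, Theorem 2.1 shows that a fully exponential bound is false at fixed width. Our proofs compare the real run with one in which random data are revealed one item at a time, a standard device in oracle complexity [9, 10].

**Target propagation and splitting.** Relaxing the activations underlies auxiliary-coordinate and ADMM training [11, 12], and Elser [13] trains networks by reflections in constraint sets. Algorithm 1 is a Douglas–Rachford-type iteration [14], and for large $\gamma$ it approaches a pipelined form of target propagation [15, 16].

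The fixed-point inversion used in our explicit junction is that of Behrmann et al. [17]. Applying it layer by layer already solves (1) in polynomial time. Theorem 3.1 adds a global guarantee for the scattering dynamics itself, with noninvertible layers and concurrent parameter updates. Seely and Gould [18] analyze credit waves of a related primal–dual method in the linear regime with fixed weights.

## 6 Discussion

The lock is usually regarded as a scheduling constraint. The results above show that it also limits what an optimizer can find out. On the hard networks, exact Hessians, arbitrary preconditioners, restarts and unlimited memory do not remove the exponential cost. A medium with scalar impedances and nearest-neighbor rules avoids it.

Theorem 2.3 also distinguishes between kinds of relaxation. Local learning rules are often justified by showing that they reproduce backpropagation when their state residuals are small. In that regime they inherit its lower bound. The exponential advantage requires residuals as large as the residual branches themselves, and so belongs to the transient regime, far from any forward pass.

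## 7 Limitations

The lower bounds are worst-case statements about black-box layers. The hard networks contain about as many features as the number of passes they force, and we make no claim about typical trained networks. At small width these features are exponentially fine. The robustness in Theorem 2.3 is proved only at large width.

Theorem 3.1 requires surjective layers, so it covers problems that admit zero loss. It assumes synchronous ticks and exact arithmetic, and its bound allows transient amplitudes exponential in $N$. Noise, unequal delays and problems with nonzero optimal loss are not treated.

## Appendix A. The locked lower bound

Fix a smooth cutoff $\chi(z)=\psi(\|z\|^2)$ with values in $[0,1]$, equal to $1$ for $\|z\|\le1$ and to $0$ for $\|z\|\ge2$. Its first two derivatives are bounded independently of the dimension. Throughout this appendix $y=0$.

### A.1 From flows to layers

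We magnify space by $20$, so that the layers are the identity outside the ball of radius $20$ and the tolerance is $1$. Call a smooth vector field *tame* if it vanishes outside that ball and its first two derivatives are bounded by a suitable absolute constant $C_1$.

By the variational equations, the time-$h$ flow $\Phi_h$ of a tame field satisfies

$$
\|D\Phi_h-I\|\le e^{C_1h}-1,\qquad \|D^2\Phi_h\|\le C_1h\,e^{3C_1h}.
$$

Undoing the magnification multiplies the second bound by $20$. Thus $\Phi_h$ is an admissible layer for $h\le c\varepsilon$, and a tame flow of duration $t\ge1$ occupies at most $Ct/\varepsilon$ layers. It suffices to construct a concatenation of such flows of total duration at most $cT$. The remaining layers are identities.

### A.2 The network

Let $d=\lfloor n/2\rfloor$ and write $z=(v,w)\in\mathbb R^d\times\mathbb R^{n-d}$. We also regard $\mathbb R^d$ as a subspace of $\mathbb R^{n-d}$. For an integer $K\ge1$, put

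$$
M=2^K-1,\qquad \kappa=\tfrac1{20}\,2^{-(2K+4)/d}.
$$

Let $\mathcal C$ be a maximal $10\kappa$-separated subset of the unit ball of $\mathbb R^d$ containing $0$. Comparing volumes gives $|\mathcal C|\ge(10\kappa)^{-d}\ge16\cdot4^K$. The rounding map

$$
\Pi(v)=\sum_{a\in\mathcal C}a\,\chi\Big(\frac{v-a}{2\kappa}\Big)
$$

equals $a$ within distance $2\kappa$ of $a\in\mathcal C$, and its terms have disjoint supports. We use the same formula for arguments in $\mathbb R^{n-d}$.

Set $a_0=0$. Draw *addresses* $a_1,\dots,a_M$ uniformly without replacement from $\mathcal C\setminus\{0\}$. Independently, draw *keys* $b_1,\dots,b_M$ independently and uniformly from $\mathcal C$.

For $0\le s<K$, let $J_s$ be the set of odd multiples of $2^s$ in $\{1,\dots,M\}$. For $j\in J_s$, put $j'=j-2^s$. The map $j\mapsto j'$ is injective on each $J_s$.

The network runs stages $s=0,\dots,K-1$ in order. We define each stage through its **inverse**, which applies the following six operations in the order listed:

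$$
\begin{aligned}
&1.\quad w\mapsto\kappa^7w,\\
&2.\quad \dot w=\kappa^6\sum_{j\in J_s}b_j\,\chi\Big(\frac{v-a_{j'}}{\kappa}\Big)\chi\Big(\frac{w}{\kappa^3}\Big),\\
&3.\quad \dot w=\kappa^2\,\Pi(v),\\
&4.\quad v\mapsto\kappa^{16}v,\\
&5.\quad \dot v=\kappa^{14}\Big[\Pi\Big(\frac w{\kappa^2}\Big)+\sum_{j\in J_s}(a_j-a_{j'})\,\chi\Big(\frac{w-\kappa^2a_{j'}-\kappa^6b_j}{\kappa^7}\Big)\Big],\\
&6.\quad v\mapsto\kappa^{-14}v .
\end{aligned}
$$

Operations 2, 3 and 5 run for unit time, with the other coordinate fixed. Operations 1, 4 and 6 are the flows of $(0,-w)$, $(-v,0)$ and $(v,0)$, for durations $7\ln(1/\kappa)$, $16\ln(1/\kappa)$ and $14\ln(1/\kappa)$.

After the last stage comes one more flow, whose inverse is $z\mapsto\kappa z$, generated by $-z$. Every field is multiplied by $\chi(z/10)$, so the formulas are exact for paths that stay in $\|z\|\le10$.

The $j$-th terms of operations 2 and 5 are supported, respectively, in the closed *key region* and *door*

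$$
\mathcal K_j=\{\|v-a_{j'}\|\le2\kappa,\ \|w\|\le2\kappa^3\},\qquad
\mathcal D_j=\{\|w-\kappa^2a_{j'}-\kappa^6b_j\|\le2\kappa^7\}.
$$

Within a stage the key regions are pairwise disjoint, and so are the doors. In each of operations 2, 3 and 5, the prefactor is the square of the smallest length scale. All the fields are therefore tame.

The total duration is $O(K\ln(1/\kappa))=O(K+K^2/d)$. Since $d\ge n/3$, we may take

$$
K=\Big\lfloor c\sqrt{T\min\{n,T\}}\Big\rfloor,
$$

which is at least $1$ for $T\ge T_0$.

### A.3 The counter

Let $Z_s$ be the state entering stage $s$, and $Z_K$ the state leaving the last stage. For $a\in\mathcal C$, define the pairwise disjoint *cells*

$$
P(a)=\{\|v-a\|\le\kappa,\ \|w\|\le1\}.
$$

**Lemma A.1 (Counter).** *Every trajectory of the network has the following properties.*

*(a) If $j\in J_s$ and $Z_{s+1}\in P(a_{j'})$, then $Z_s\in P(a_j)$.*

*(b) If $2^s$ divides $i$ and $Z_s\in P(a_i)$, then $Z_0\in P(a_{i+2^s-1})$.*

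*(c) Let $j\in J_s$. Suppose that, in stage $s$, the state between operations 2 and 3 lies in $\mathcal K_j$, and the state during operation 5 lies outside $\mathcal D_j$. Then $Z_0\in P(a_{j-1})$.*

*Proof.* All paths below stay in $\|z\|\le3$, so the outer cutoff is inactive.

(a) Start from $(v,w)\in P(a_{j'})$ and apply the inverse stage. Operation 1 gives $\|w\|\le\kappa^7$. Both cutoffs of the $j$-th term equal $1$ throughout operation 2, which therefore adds $\kappa^6b_j$ to $w$. Operation 3 adds $\kappa^2a_{j'}$.

Now $\|w-\kappa^2a_{j'}-\kappa^6b_j\|\le\kappa^7$, so the bracket in operation 5 equals $a_{j'}+(a_j-a_{j'})=a_j$. Operations 4–6 thus send $v$ to $a_j+\kappa^2v$. Since $\|v\|\le2$ and the final $w$ has norm at most $1$, the result lies in $P(a_j)$.

(b) The case $s=0$ is trivial. For $s\ge1$, the index $j=i+2^{s-1}$ belongs to $J_{s-1}$ and has $j'=i$. By (a), $Z_{s-1}\in P(a_j)$. Induction gives $Z_0\in P(a_{j+2^{s-1}-1})$, as claimed.

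(c) Start from the state in $\mathcal K_j$. Operation 3 gives $\|w-\kappa^2a_{j'}\|\le2\kappa^3$. Hence $\Pi(w/\kappa^2)=a_{j'}$, and the separation of $\mathcal C$ keeps $w$ outside every other door of the stage. By hypothesis it is also outside $\mathcal D_j$.

The bracket in operation 5 is therefore $a_{j'}$, and $Z_s\in P(a_{j'})$ as in (a). Apply (b), using $j'+2^s-1=j-1$. ∎

A successful pass has $\|Z_K\|\le\kappa$, so $Z_K\in P(a_0)$. By (b), **it must start in $P(a_M)$**.

### A.4 The counter advances at most once per pass

Fix the random seed of a locked algorithm, and extend the algorithm arbitrarily to answers that it could never receive. Let $F^{(t)}$ be the network obtained by deleting all terms with $j>t$ from operations 2 and 5. It depends only on the pairs $(a_j,b_j)$ with $j\le t$.

In the *truncated run*, pass $t$ is answered by $F^{(t)}$, for $t=1,\dots,M$. The starting point of pass $t$ depends only on the pairs with $j<t$. Its whole continuous trajectory depends only on those with $j\le t$.

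Call pass $t$ *lucky* if either of the following occurs:

- **(L1)** It starts in $P(a_i)$ for some $i\ge t$.
- **(L2)** For some $s$ and some $j\in J_s$ with $j>t$, it lies in $\mathcal D_j$ during operation 5 of stage $s$.

The starting point lies in at most one cell. Given the earlier pairs, $\{a_t,\dots,a_M\}$ is a uniform subset of the $|\mathcal C|-t$ unused addresses. Hence (L1) has probability at most $2M/|\mathcal C|$.

During operation 5 the coordinate $w$ is constant. Given $w$ and $a_{j'}$, at most one value of $b_j$ places it in $\mathcal D_j$. For $j>t$, the key $b_j$ is independent of the trajectory and of all addresses. Hence (L2) has probability at most $M/|\mathcal C|$.

The probability that some pass is lucky is therefore at most $3M^2/|\mathcal C|\le3/16$.

Suppose pass $t$ is not lucky. We claim that it never meets the support of a deleted term while that term's operation is running. For doors this is the negation of (L2).

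Suppose it meets a deleted key region $\mathcal K_j$, and take the first stage in which this happens. The truncated field of operation 2 vanishes on $\mathcal K_j$, so the trajectory is at rest there for the whole operation. Until that operation it is also a trajectory of the full network, and it has avoided $\mathcal D_j$. Lemma A.1(c) gives $Z_0\in P(a_{j-1})$ with $j-1\ge t$. This is (L1), a contradiction.

The supports are closed, so the full and truncated fields agree on a neighborhood of the trajectory. The two networks thus return the same states and the same derivatives of every order.

If no pass is lucky, induction on $t$ shows that the real run equals the truncated run. None of its passes starts in $P(a_M)$, so none succeeds. Averaging over the seed and the network, the success probability within $M$ passes is at most $3/16$. Some network therefore has success probability below $\frac12$, and $Q\ge2^K$. ∎

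## Appendix B. A matching locked algorithm

### B.1 Blocks and Newton steps

For $\ell\ge1$, divide the layers into consecutive blocks $F_1,\dots,F_H$ of at most $\ell/\varepsilon$ layers each, with $H\le2T/\ell+1$. Put $\Lambda=e^{2\ell}$. For a block of $m$ layers, the chain rule gives

$$
\|DF_i\|\le\Lambda,\qquad \|(DF_i)^{-1}\|\le(1-\varepsilon)^{-m}\le\Lambda,\qquad
\|D^2F_i\|\le\sum_{k<m}\varepsilon(1+\varepsilon)^{m-1+k}\le\Lambda .
$$

It follows that $\|D^2(F_i^{-1})\|\le\Lambda^4$.

Suppose a recorded pass enters block $i$ at $x$, with $\|F_i(x)-z\|\le r$ for some $z\in B$. Let $z'$ be the projection onto $B$ of $x+DF_i(x)^{-1}(z-F_i(x))$. Since $F_i^{-1}(z)\in B$, Taylor's theorem for $F_i^{-1}$ gives

$$
\|z'-F_i^{-1}(z)\|\le\tfrac12\Lambda^4r^2 . \tag{5}
$$

### B.2 The case $n\le T$

Put $\delta=\Lambda^{-5}$. A *table* for block $i$ is a set of recorded passes whose states after that block come within $\delta^2$ of every point of $B$.

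Given tables for blocks $1,\dots,i$, we define a procedure $\mathrm{Steer}(i,z,m)$ for $z\in B$ and integers $m\ge1$. It returns a pass whose state after block $i$ is within $\delta^m$ of $z$. For $i=0$, it makes one pass from $z$. For $i\ge1$, it takes two steps.

1. Obtain a pass whose state after block $i$ is within $\delta^{(m+1)/2}$ of $z$. Use the table if $m\le3$, and call $\mathrm{Steer}(i,z,\lceil(m+1)/2\rceil)$ otherwise.
2. Compute $z'$ as in (5), and return $\mathrm{Steer}(i-1,z',m+1)$.

The resulting error is at most

$$
\Lambda\big(\delta^{m+1}+\tfrac12\Lambda^4\delta^{m+1}\big)\le\delta^m .
$$

The procedure makes at most $8^im$ passes. Indeed, $\lceil(m+1)/2\rceil\le3m/4$ for $m\ge4$, so induction on $(i,m)$ bounds the count by

$$
8^{i-1}(m+1)+8^i\cdot\tfrac34m\le8^im .
$$

We build the tables in order. For block $i$, take a $\delta^3$-net of $B$ with at most $(3/\delta^3)^n$ points, and call $\mathrm{Steer}(i-1,\cdot,3)$ at each of them. The recorded inputs to the block come within $2\delta^3$ of every point of $B$. Since $F_i(B)=B$, the outputs come within $2\Lambda\delta^3\le\delta^2$ of every point of $B$.

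Finally, call $\mathrm{Steer}(H,y,m)$ with $m=\lceil\ln(1/\eta)\rceil$. The total number of passes is at most

$$
3H\,8^H(3\Lambda^{15})^n+8^Hm .
$$

With $\ell=\sqrt{T/n}$, this is $e^{O(\sqrt{nT})}\log(1/\eta)$.

### B.3 The case $n>T$

Use a single block, so that $\Lambda=e^{2T}$, and put $r=\frac12\Lambda^{-5}$. Move a target along the segment from $F(0)$ to $y$ in $O(1/r)$ steps of length at most $r$, making one Newton pass per step.

If the output is within $r$ of one target, it is within $2r$ of the next. By (5), the Newton pass reduces this error to $\frac12\Lambda^5(2r)^2=r$. Once the target is $y$, each further Newton pass at least halves the error. The total is $e^{O(T)}+O(\log(1/\eta))$ passes, which completes the proof of Theorem 2.1. ∎

## Appendix C. Soft passes

We prove part 2 of Theorem 2.3 first. If $\beta\ge1$, the choice $u_k=-g_k(x_k)$ holds the state fixed. One soft pass therefore evaluates any layer at any chosen point. Simulate the $O(N^2)$ evaluations of Corollary 3.2, and finish with an ordinary pass.

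For part 1, take $y=0$ and magnify space by $2000$. The algorithm now sees unit balls, and the tolerance is $100$. Put $h=2000A$ and $\nu=(1-\beta)h$, so that the controls have norm at most $\beta h$.

We use layers $x\mapsto x+hV(x)$, where $V$ is supported in the ball of radius $2000$, satisfies $\|V\|\le1$, and has two derivatives bounded by an absolute constant. For small $c_0$ these layers are admissible and $h\le\frac12$.

### C.1 Repelling shells

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. For $\rho\ge2$, put

$$
V_{z,\rho}(x)=\varphi(\|x-z\|-\rho)\,\frac{x-z}{\|x-z\|},
$$

extended by zero at $x=z$. Its first two derivatives are bounded by an absolute constant.

**Lemma C.1 (A slowly moving shell cannot be entered).** *Let $\|V\|\le1$, with $V=V_{z,\rho}$ on $\{\rho\le\|x-z\|\le\rho+1\}$. Suppose that $\|z'-z\|+\rho'-\rho\le\nu$. If $\|x-z\|>\rho$ and $\|u\|\le\beta h$, then $\|x+hV(x)+u-z'\|>\rho'$.*

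*Proof.* If $\|x-z\|\le\rho+1$, the layer increases the distance from $z$ by exactly $h$. Otherwise the new distance exceeds $\rho+1-h\ge\rho+h$. In both cases it exceeds $\rho+h$. Subtracting $\beta h+\|z'-z\|$ proves the claim. ∎

### C.2 The network

Keep $M$, $J_s$, $j'$ and $Z_s$ as in Appendix A. Let $a_0=0$, and draw $a_1,\dots,a_M$ independently and uniformly from the ball of radius $1000$ in $\mathbb R^n$. Let $S_j$ be the segment from $a_j$ to $a_{j'}$. Now let $P(a)$ denote the closed ball of radius $100$ about $a$.

Put $m=\lceil2000/\nu\rceil$. Stage $s$ has $m$ *travel* layers followed by $m$ *growth* layers, each group indexed by $l=0,\dots,m-1$. The field of a layer is a sum over $j\in J_s$ of the following terms.

- **Travel.** Put $z_l=a_j+\frac lm(a_{j'}-a_j)$ and $\chi_l(x)=\chi((x-z_l)/3)$. The term is $\chi_lV_{z_l,2}+(1-\chi_l)V_{a_{j'},100}$.
- **Growth.** The term is $V_{a_{j'},\,2+98l/m}$.

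Thus a small shell travels from $a_j$ into a large shell that guards $a_{j'}$, and then grows to replace it. Term $j$ is supported within distance $102$ of $S_j$.

The $K$ stages fit into $N$ layers for $K=\lfloor c(1-\beta)T\rfloor$, where we take $c\le\frac12$. We may assume $K\ge1$, since the claim is otherwise trivial. All unused layers are identities placed *before* the first stage.

Call the network *separated* if any two segments of the same stage are more than $210$ apart. A separated network is admissible, because its terms have disjoint supports.

In a separated network, apply Lemma C.1 first to the traveling shell and then to the growing one. It shows that $\|Z_s-a_j\|>2$ implies $Z_{s+1}\notin P(a_{j'})$. Hence statements (a) and (b) of Lemma A.1 hold for all soft passes. In particular, success requires $Z_0\in P(a_M)$.

### C.3 The truncated run

Define $F^{(t)}$ by treating each term $j$ as follows:

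- If $j\le t$, keep it.
- If $j'\le t<j$, replace $\chi_l$ by zero, which removes only the traveling shell.
- If $j'>t$, delete it.

This network depends only on $a_1,\dots,a_t$. As before, fix the seed and answer pass $t$ with $F^{(t)}$. Then $Z_0$ depends only on $a_1,\dots,a_{t-1}$, and all the states of the pass depend only on $a_1,\dots,a_t$.

Call pass $t$ *lucky* if one of the following occurs:

- **(S1)** $Z_0\in P(a_i)$ for some $i\ge t$.
- **(S2)** For some $j$ with $j'>t$, some state $x_k$ is within $103$ of $S_j$.
- **(S3)** For some $j$ with $j'\le t<j$, some state $x_k\notin P(a_{j'})$ is within $7$ of $S_j$.

We bound these events for fixed indices. Event (S1) has probability at most $10^{-n}$.

For (S2), mark $2001$ equally spaced points on $S_j$. Every point of the segment is within distance $1$ of a mark. Each mark is a convex combination of two independent uniform endpoints, one of which has weight at least $\frac12$. A mark therefore falls in a given ball of radius $r$ with probability at most $(2r/1000)^n$. Both endpoints are independent of the pass, so (S2) has probability at most $2001(0.208)^n$.

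The same estimate controls separation. If $i<j$ both lie in $J_s$, then $j'>i$, so $S_j$ is independent of $S_i$. The two segments come within $210$ of each other with probability at most $2001^2(0.424)^n$.

In (S3), the angle at $a_{j'}$ between $x_k$ and $a_j$ is acute, with sine at most $7/100$. Thus $a_j$ is within $140$ of the segment of length $2000$ that leaves $a_{j'}$ in the direction of $x_k$. That segment is independent of $a_j$, so the probability is at most $2001(0.141)^n$.

By a union bound, the probability that the network is not separated, or that one of the first $M$ passes is lucky, is at most $CM^2N2^{-n}$. Since $M^2\le2^T$, the hypothesis on $n$ makes this at most $\frac18$.

Now suppose the network is separated and pass $t$ is not lucky. We show, stage by stage, that the full network gives the same answers. Assume this holds up to stage $s$, and let $j\in J_s$ with $j>t$.

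If $j'>t$, then by the negation of (S2) the observed unit balls miss the support of term $j$.

If $j'\le t$, then $Z_s\notin P(a_{j'})$. Otherwise statement (b) would give $Z_0\in P(a_{j-1})$, which is (S1). In $F^{(t)}$ the large shell about $a_{j'}$ is intact, so Lemma C.1 keeps the pass outside $P(a_{j'})$ throughout the travel layers. By the negation of (S3), these states are more than $7$ from $S_j$. Hence $\chi_l=0$ on every observed ball. The growth terms for $j$ are the same in both networks.

If the network is separated and no pass is lucky, the real and truncated runs therefore coincide, and none of the first $M$ passes succeeds. Conditional on separation, the success probability is at most $(1/8)/(7/8)<\frac12$. Some admissible network thus requires at least $M+1=2^K$ soft passes. ∎

## Appendix D. Convergence of tapered scattering

### D.1 Local estimates

When junction $k$ fires at tick $\tau$, let $e_k(\tau)$ be the square root of the minimum in (4). In terms of the waves that the junction reads, define

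$$
\alpha_k(\tau)=p_k-\xi_k,\qquad \mu_k(\tau)=q_{k+1}-\zeta_k .
$$

The proof uses only the relation $\zeta_k=f_k(\xi_k;\theta_k')$ and the bounds

$$
\|\alpha_k\|\le2e_k,\qquad \|\theta_k'-\theta_k\|\le2e_k,\qquad \|\mu_k\|\le\frac{e_k}{100\gamma}. \tag{6}
$$

For an exact minimizer, the first two bounds are immediate. Equations (2) and (3) give

$$
\gamma^2\sigma\|\mu_k\|\le\|(\alpha_k,\theta_k-\theta_k')\|\le e_k,
$$

and the third follows from $\gamma\sigma\ge100$.

**The explicit junction.** For problem (1), start from $\xi=p_k$ and iterate $\xi\leftarrow q_{k+1}-g_k(\xi)$ fifteen times. One more evaluation gives $\zeta_k$. For $k=0$, the parameter $\theta_0$ plays the role of $p_k$.

Let $\xi^\circ$ minimize (4), and put $\xi^*=f_k^{-1}(q_{k+1})$. Since $f_k^{-1}$ is $2$-Lipschitz and $\gamma=200$,

$$
\|\xi^*-p_k\|\le\|\xi^\circ-p_k\|+2\|f_k(\xi^\circ)-q_{k+1}\|\le1.01\,e_k .
$$

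The iteration contracts toward $\xi^*$ by a factor of $\frac12$. Its total displacement is therefore at most $2e_k$, and

$$
\|\mu_k\|\le\tfrac32\cdot2^{-15}\cdot1.01\,e_k\le e_k/20000 .
$$

So (6) holds for this junction too.

### D.2 Transport of the residual

Let junction $k<N-1$ fire at tick $\tau$. Afterwards $q_{k+1}=\zeta_k+\mu_k$ and $p_{k+1}=\zeta_k-\mu_k$. At the next tick, junction $k+1$ therefore writes

$$
q_{k+1}=\xi_{k+1}(\tau+1)+\mu_k(\tau)=\zeta_k(\tau)-\alpha_{k+1}(\tau+1). \tag{7}
$$

Consequently, for $\tau\ge1$, an interior junction $k$ reads the following waves at tick $\tau+2$:

$$
p_k=\xi_k(\tau)+\mu_{k-1}(\tau-1)-2\mu_{k-1}(\tau+1),\qquad
q_{k+1}=\zeta_k(\tau)-\alpha_{k+1}(\tau+1).
$$

Use its previous output $(\xi_k(\tau),\theta_k'(\tau))$ as a competitor in (4). With (6), this gives

$$
e_k(\tau+2)\le\frac{e_{k-1}(\tau-1)+2e_{k-1}(\tau+1)}{100\gamma}+2\gamma\,e_{k+1}(\tau+1). \tag{8}
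$$

For $k=0$ the first term is absent. For $k=N-1$ we have $q_N=\zeta_{N-1}(\tau)+\mu_{N-1}(\tau)$, so the last term is replaced by $e_{N-1}(\tau)/100$.

Let $W(\tau)$ be the maximum of $(8\gamma)^ke_k(\tau)$ over the junctions that fire at tick $\tau$, or zero if none fires. Multiplying (8) by $(8\gamma)^k$ gives, for $\tau\ge1$,

$$
W(\tau+2)\le\Big(\frac{24}{100}+\frac14\Big)\max\{W(\tau-1),W(\tau),W(\tau+1)\}. \tag{9}
$$

It remains to bound the first three ticks.

- At tick $0$, the competitor $(p_k,\theta_k)$ gives $e_k\le\gamma\Delta$. The writes then move each $p$ by at most $1.02\Delta$ and each $q$ by at most $2.5\gamma\Delta$.
- At tick $1$, the initial pair $(p_k,\theta_k)$ as competitor gives $e_k\le5\gamma^2\Delta$.
- At tick $2$, the derivation of (8) applies with $\mu_{k-1}(-1)$ replaced by the initial value of $\frac12(q_k-p_k)$. It gives $e_k\le11\gamma^3\Delta$.

The factor in (9) is less than $\frac12$, so for every firing

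$$
e_k(\tau)\le\bar e(\tau):=11\gamma^3(8\gamma)^N\,2^{-\lfloor\tau/3\rfloor}\Delta . \tag{10}
$$

### D.3 The forward pass

After tick $\tau\ge2$, the latest outputs of every junction satisfy $\zeta_k=f_k(\xi_k;\theta_k)$ with the current parameters. By (7), the gap $\xi_{k+1}-\zeta_k$ equals

$$
-\alpha_{k+1}(\tau)-\mu_k(\tau-1)\qquad\text{or}\qquad \mu_k(\tau)-\mu_k(\tau-2),
$$

according to whether junction $k+1$ or junction $k$ fired last. Also $\xi_0=x_{\rm in}$ and $y-\zeta_{N-1}=\mu_{N-1}$.

Each of these $N$ gaps has norm at most $3\bar e(\tau-2)$, and the later layers amplify it by at most $L^N$. Therefore

$$
\|F(\theta)-y\|\le3NL^N\bar e(\tau-2)\le100\,\gamma^3N(8\gamma L)^N2^{-\tau/3}\Delta .
$$

Finally, by (6) and (10) the parameter increments are summable. By (7), from tick $1$ onward the increments of $q_{k+1}$ are $-\mu_k-\alpha_{k+1}$, which are summable too. Each forward write sets $p_{k+1}=q_{k+1}-2\mu_k$.

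All variables therefore converge, and $p_k=q_k$ in the limit, so every limiting costate is zero. The limiting states form a trajectory ending at $y$. This is a solution of the discrete maximum principle with zero loss, which proves Theorem 3.1. ∎
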